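# Backward-Stable Filter Pruning at Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a filter pruning algorithm for networks trained from Gaussian initialization. Suppose that training, by any method, ends within Frobenius distance $R$ of the initial weights. Using only unlabeled inputs, the algorithm reduces every hidden layer of a fully-connected network to $\tilde O(R^2/\varepsilon^6)$ neurons. On all but a $\delta$ fraction of inputs, the pruned network returns exactly what the original would return after a relative perturbation of size $\varepsilon$ in each layer. The number of retained neurons is independent of the original width, the input dimension and the data distribution. It is polylogarithmic in the depth and in $1/\delta$, and it contains no product of layer norms. We obtain width-independent bounds for convolutional and residual networks as well. The dependence on $R$ is optimal up to logarithms. On the same networks, every method that linearly reconstructs the next layer must keep a constant fraction of the filters.

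## 1 Introduction

Wide networks can often be made much narrower after training with little loss in accuracy. A theory of filter pruning should explain why, with a bound on the number of retained filters that stays small as the network grows wider and deeper.

Liebenwein et al. (2020) gave a guarantee for sampling filters according to sensitivities measured on a small batch of data. For entry-wise relative error $\varepsilon$, they keep
$$O\Big(\sum_{\ell}L^2(\Delta^{\ell\to})^2\,S^\ell\log(\eta/\delta)/\varepsilon^2\Big)$$
filters. Here $S^\ell$ is the total sensitivity of layer $\ell$, and $\Delta^{\ell\to}$ is a product of amplification factors over the later layers. The first quantity can grow with the width, and the second exponentially with the depth. Later bounds have the same two ingredients, for example a stable rank and a product of operator norms (Shamir, 2026). Appendix A reviews this work.

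Both difficulties already arise at initialization, and training that moves the weights a bounded distance does not remove them. Such training leaves most singular values of each weight matrix large. We show that no method can then linearly reconstruct a layer from a small fraction of the preceding filters.

This paper removes both factors by changing what is preserved. Our pruned network keeps the trained weights on a few subspaces and redraws the rest. We judge it by its *backward error*: each of its forward passes must correspond to a slightly perturbed forward pass of the original network.

This correspondence can be computed and checked. Whenever the check fails, we enlarge the subspaces, recompute the sensitivities and prune again. A failure is exponentially unlikely for Gaussian weights, so a network near its initialization can cause only a bounded number of them. The analysis never propagates an error from one layer to the next.

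## 2 Backward-Stable Filter Pruning

We first state the objective and the algorithm. We then give the two estimates behind its analysis, followed by the main theorem. The proofs are in Appendices B and C.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm, $a_j$ for row $j$ of a matrix $a$, and $|a|=(a^\top a)^{1/2}$. The letters $C,c$ denote positive universal constants.

An activation of layer $\ell$ is a matrix with $\eta^\ell$ rows (channels) and $p$ columns (positions). Hidden layers have $\eta^\ell=\eta$ channels, and $\eta^0,\eta^L\le\eta$. A layer $W=(W_1,\dots,W_\kappa)$ acts by
$$W*a=\sum_{k=1}^\kappa W_k\,a\,Q_k,\qquad \sum_k Q_kQ_k^\top\preceq I .$$
The $p\times p$ matrices $Q_k$ are fixed and may depend on the layer. For a convolution they are the shifts divided by $\sqrt\kappa$. A fully-connected layer has $\kappa=p=1$. Let $\|W\|_{\rm op}$ be the norm of the map $a\mapsto W*a$. It is at most the spectral norm of the block matrix $[W_1,\dots,W_\kappa]$.

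A network $\theta=(W^1,\dots,W^L)$ computes
$$a^0=x,\qquad z^\ell=W^\ell*a^{\ell-1},\qquad a^\ell=\phi_\ell(z^\ell),\qquad f_\theta(x)=a^L .$$
Each $\phi_\ell:\mathbb R^p\to\mathbb R^p$ is applied to every row, is 1-Lipschitz and vanishes at zero. This covers ReLU and non-overlapping pooling. The last map $\phi_L$ is the identity.

The initialization $\theta_0$ has independent $N(0,\sigma^2/\eta)$ entries, with $\sigma\le1$. The input distribution $\mathcal D$ is arbitrary but does not depend on $\theta_0$. For $R\ge1$ we consider all networks in
$$\Theta_R=\{\theta:\ \|\theta-\theta_0\|\le R,\quad \|W^\ell\|_{\rm op}\le1\text{ for all }\ell\}.\tag{1}$$

**Pruning Objective.** The *backward error* $e_\theta(x,y)$ is the infimum of those $\varepsilon$ for which there are matrices $b^0=x,b^1,\dots,b^L=y$ with
$$\|b^\ell-\phi_\ell(W^\ell*b^{\ell-1})\|\le\varepsilon\|b^{\ell-1}\|\qquad\text{for all }\ell\in[L].\tag{2}$$
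Given $\varepsilon,\delta\in(0,1/2)$, we seek a narrow network $\hat\theta$ of the same depth and layer types such that
$$\Pr_{x\sim\mathcal D}\big(e_\theta(x,f_{\hat\theta}(x))\le\varepsilon\big)\ge1-\delta .\tag{3}$$

The unit bounds on $\sigma$ and $\|W^\ell\|_{\rm op}$ are a choice of scale. If both are bounded by $\Lambda$, divide $\theta$ and $\theta_0$ by $\Lambda$ and replace $\phi_\ell(z)$ by $\Lambda^{-\ell}\phi_\ell(\Lambda^\ell z)$. In the original units, the tolerance in (2) becomes $\varepsilon\Lambda\|b^{\ell-1}\|$. Only one factor of $\Lambda$ appears, whatever the depth.

We use the parameters
$$\tau=\frac{\varepsilon}{6\sqrt\kappa},\qquad \nu^2=\frac{\sigma^2+\tau^2}{\eta},\qquad T=\Big\lceil\frac{C_1\kappa R^2}{\varepsilon^4}\Big\rceil,\qquad N=\Big\lceil\frac{\log(2T/\delta)}{\delta}\Big\rceil,$$
$$\lambda=\log\frac{12\kappa pLNT}{\delta},\qquad K=C_2\lambda,\qquad \mu=\frac{C_2p\lambda}{\varepsilon^2},\qquad m=C_3\mu(\kappa pT+K),$$
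where $C_1,C_2,C_3$ are sufficiently large universal constants, chosen in this order. Our target width is $m$. We assume that $\eta>m$, since otherwise there is nothing to prune, and that the output has $\eta^L\le\varepsilon^2\eta/512$ channels.

### 2.2 Sampling-based Pruning

The algorithm works with a slightly noised copy $\tilde\theta$ of $\theta$. For $0\le\ell<L$ it maintains a subspace $V^\ell\subseteq\mathbb R^{\eta^\ell}$ of dimension at most $pT$, with orthogonal projection $P^\ell$. The *sensitivity* of filter $j$ in hidden layer $\ell$ is
$$s_j^\ell=\max_{v\in U^\ell,\ \|v\|\le1}v_j^2+\frac K\eta,\qquad U^\ell=V^\ell+\sum_k\tilde W_k^\ell V^{\ell-1}.$$
The first term is a leverage score, so $\sum_js_j^\ell=\dim U^\ell+K\le2\kappa pT+K$.

We keep filter $j$ independently with probability $q_j^\ell=\min\{1,\mu s_j^\ell\}$. Let $D^\ell$ be diagonal, with entry $1/q_j^\ell$ if $j$ is kept and $0$ otherwise, and put $D^0=I$. The new weights are
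$$\hat W_k^\ell=\tilde W_k^\ell PD+G_k^\ell D^{1/2}(I-PD),\qquad P=P^{\ell-1},\quad D=D^{\ell-1}.\tag{4}$$
For $\ell<L$ the entries of $G^\ell$ are fresh $N(0,\nu^2)$ variables, and $G^L=0$.

The first term estimates the component of the activation in $V^{\ell-1}$, using the unbiased weights $1/q_j$. The second sends the remainder through new Gaussian weights, using the variance-preserving weights $1/\sqrt{q_j}$.

The columns of (4) that belong to discarded filters vanish. Those filters can therefore be deleted without changing $f_{\hat\theta}$. In the analysis it is convenient to let the activations $\hat a^\ell$ of $\hat\theta$ retain all $\eta$ rows.

### 2.3 Lifting a Forward Pass

For $\ell<L$, define the *state* of an activation $a$, and its sampled estimate, by
$$\Psi^\ell(a)=\big(Pa,\ |(I-P)a|\big),\qquad \hat\Psi^\ell(a)=\big(PDa,\ |D^{1/2}(I-PD)a|\big),$$
with $P=P^\ell$ and $D=D^\ell$. A state records the component in $V^\ell$ and the Gram matrix of the remainder. Pairs carry the norm $\|(u,M)\|^2=\|u\|^2+\|M\|^2$. Both $\Psi^L$ and $\hat\Psi^L$ are the identity.

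On input $x$, the pruned network produces states $\omega^\ell=\hat\Psi^\ell(\hat a^\ell)$. For $\ell<L$ we write $\omega^\ell=(u^\ell,M^\ell)$. Its *lift* is a sequence of full-width activations with the same states, built as follows.

Start with $b^0=x$. Given $b^{\ell-1}$, compute $\tilde a^\ell=\phi_\ell(\tilde W^\ell*b^{\ell-1})$. For $\ell<L$, take a polar decomposition
$$(I-P^\ell)\tilde a^\ell=Y\,|(I-P^\ell)\tilde a^\ell|,$$
where $Y\in\mathbb R^{\eta\times p}$ has orthonormal columns orthogonal to $V^\ell$. Such a $Y$ exists because $\eta\ge pT+p$, and we choose it by a fixed measurable rule. Set $b^\ell=u^\ell+YM^\ell$. Finally, set $b^L=f_{\hat\theta}(x)$. By orthogonality,
$$\Psi^\ell(b^\ell)=\omega^\ell,\qquad\|b^\ell\|=\|\omega^\ell\|,\qquad\|b^\ell-\tilde a^\ell\|=\|\omega^\ell-\Psi^\ell(\tilde a^\ell)\|.\tag{5}$$

**Algorithm 1: PruneAndLift**$(\theta,\sigma,R,\varepsilon,\delta)$

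1. Form $\tilde\theta$ by adding independent $N(0,\tau^2/\eta)$ noise to every weight. Set all $V^\ell=\{0\}$.
2. Repeat at most $T$ times:
   - (a) Compute the sensitivities and draw $\hat\theta$ from (4).
   - (b) Draw $N$ fresh inputs from $\mathcal D$ and compute their lifts.
   - (c) If every lift satisfies (2), return $\hat\theta$.
   - (d) Otherwise, *record* the first lift that violates (2): add the columns of $b^\ell$ to $V^\ell$ for all $0\le\ell<L$.
3. Report failure.

The algorithm runs in polynomial time and uses at most $NT$ inputs. It needs neither labels nor gradients, and it does not need $\theta_0$.

### 2.4 Concentration Around a Mean State

We compare the pruned and the full-width layer with the same Gaussian layer. For a state $\omega=(u,M)$ of layer $\ell-1$, let
$$Z^\ell(\omega)=\tilde W^\ell*u+\Gamma*M,\qquad H^\ell(\omega)=\phi_\ell(Z^\ell(\omega)),\qquad F^\ell(\omega)=\mathbb E_\Gamma\,\Psi^\ell(H^\ell(\omega)).$$
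Here the blocks $\Gamma_k\in\mathbb R^{\eta^\ell\times p}$ have independent $N(0,\nu^2)$ entries. The *mean state* $F^\ell$ is used only in the analysis. Our first result says that the pruned network follows it at every step.

**Theorem 1.** *Fix $\tilde\theta$ with all $\|\tilde W^\ell\|_{\rm op}\le2$, subspaces $V^\ell$ of dimension at most $pT$, an input $x$ and a layer $\ell$. With probability at least $1-2e^{-\lambda}$ over the draw of $\hat\theta$,*
$$\|\omega^\ell-F^\ell(\omega^{\ell-1})\|\le\tfrac\varepsilon4\|\omega^{\ell-1}\|.$$

The trained layer need not follow the mean state, because its weights outside $V^{\ell-1}$ may carry learned structure. Call a lift *surprising* if, for some $\ell$,
$$\|\Psi^\ell(\tilde a^\ell)-F^\ell(\omega^{\ell-1})\|>\tfrac\varepsilon4\|\omega^{\ell-1}\|.\tag{6}$$

**Theorem 2.** *With probability at least $1-e^{-\eta}$ over $\theta_0$, the following holds for every $\theta$ with $\|\theta-\theta_0\|\le R$. The probability that Algorithm 1 records $T$ surprising lifts is at most $e^{-\eta}$.*

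The update $\theta-\theta_0$ may depend on $\theta_0$ in any way. This matters because backpropagation correlates the update of each layer with the initial weights of all the others. Together, the two theorems give our main result.

**Theorem 3 (Main compression theorem).** *With probability at least $1-e^{-\eta}$ over $\theta_0$, the following holds for every $\theta\in\Theta_R$. With probability at least $1-\delta$, Algorithm 1 returns a network that satisfies (3) and has at most*
$$m=O\Big(\frac{\kappa^2p^2R^2}{\varepsilon^6}\,\log^2\frac{\kappa pLR}{\varepsilon\delta}\Big)$$
*filters in each hidden layer.*

Appendix D treats skip connections.

## 3 From Backward Error to Accuracy

For an input $x$ with label $y$, define
$$\operatorname{margin}_\theta(x,y)=\inf\{e_\theta(x,v):\ \text{the output }v\text{ does not predict }y\}.$$
This is the all-layer margin of Wei and Ma (2020), with a maximum over layers in place of their Euclidean norm. The two differ by a factor of at most $\sqrt L$.

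**Corollary 4.** *Suppose that $\hat\theta$ satisfies (3).*

1. *Its classification error is at most $\Pr(\operatorname{margin}_\theta(x,y)\le\varepsilon)+\delta$.*
2. *With probability at least $1-\delta$ over $x$, we have $\|f_{\hat\theta}(x)-f_\theta(x)\|\le((1+\varepsilon)^L-1)\|x\|$.*

*Proof.* An output whose backward error is below the margin predicts the label, which proves the first claim. For the second, put $d_\ell=\|b^\ell-a^\ell\|$. Since $\|a^{\ell-1}\|\le\|x\|$, condition (2) gives $d_\ell\le d_{\ell-1}+\varepsilon(\|x\|+d_{\ell-1})$, and $d_0=0$. ∎

The second claim is a conventional bound on the scale of the product of operator norms. The first can be exponentially stronger. At initialization, a fully-connected ReLU layer multiplies the norm of its input by about $\sigma/\sqrt2$, while its operator norm is about $2\sigma$. Activations thus become exponentially small relative to that product. The tolerance in (2) shrinks along with them. In particular, the pruned width is polynomial in the depth whenever $R$ and the inverse margin are.

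The radius $R$ has a direct meaning for training. Gradient flow for time $t$ on a nonnegative loss $\mathcal L$ satisfies
$$\|\theta_t-\theta_0\|^2\le t\int_0^t\|\dot\theta_s\|^2ds\le t\,\mathcal L(\theta_0).$$
In our coordinates, width-independent training times correspond to the feature-learning scaling of Yang and Hu (2021). Theorem 3 therefore applies beyond the regime in which the network is close to its linearization.

## 4 Lower Bounds

Both results in this section concern fully-connected ReLU networks.

### 4.1 Layer-wise Reconstruction

Suppose that a method keeps $m'$ first-layer filters and approximates $z^2$ by a linear function of their outputs. Its estimates lie in a subspace of dimension at most $m'$. This describes importance sampling with reweighting, as well as least-squares reconstruction.

**Proposition 5.** *Let $L\ge3$ and $\sigma>0$. Let $\eta^0=\eta$ be divisible by 8, and let $x$ be uniform on the unit sphere. With probability at least $1-2e^{-c\eta}$ over $\theta_0$, every $\theta\in\Theta_R$ with $R\le\sigma\sqrt\eta/120$ satisfies*
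$$\mathbb E_x\operatorname{dist}(z^2(x),E)^2\ge c\sigma^4$$
*for every subspace $E$ of dimension at most $\eta/4$.*

*Proof.* Apply (T2) of Appendix B to the first $7\eta/8$ columns of each of the first two initial matrices. With the stated probability, each matrix has at least $7\eta/8$ singular values above $\sigma/20$.

An update of norm at most $R$ has at most $\eta/8$ singular values above $\sigma/40$. By Weyl's inequality, $W^1$ and $W^2$ each have at least $3\eta/4$ singular values above $\sigma/40$. Intersecting subspaces shows that $W^2W^1$ has at least $\eta/2$ singular values above $\sigma^2/1600$.

Let $\Pi$ project onto $E^\perp$. The odd part of $x\mapsto z^2(x)$ is $W^2W^1x/2$, and the odd and even parts are orthogonal in $L^2$. Hence
$$\mathbb E\|\Pi z^2(x)\|^2\ge\frac{\|\Pi W^2W^1\|^2}{4\eta}\ge\frac1{16}\Big(\frac{\sigma^2}{1600}\Big)^2 .\qquad∎$$

Since $\|z^2\|\le1$, an entry-wise $(1\pm\varepsilon)$ approximation with probability $1-\delta$ would make this expectation at most $\varepsilon^2+\delta$. For small constants $\varepsilon$ and $\delta$, the layer-wise guarantee of Liebenwein et al. therefore requires more than $\eta/4$ filters on *every* network in $\Theta_R$. The proof also shows that these layers have stable rank $\Omega(\sigma^2\eta)$.

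### 4.2 Dependence on the Distance

**Proposition 6.** *Let $L=2$, $\eta^0=\eta^2=d\le\eta/2$ and $R=5\sqrt d$. Let $x$ be uniform on the unit sphere. With probability at least $1-e^{-\eta}$, some $\theta\in\Theta_R$ requires at least $R^2/50$ hidden filters to satisfy (3) with $\varepsilon=\delta=0.1$.*

*Proof.* Take $W^2=[I,-I,0]/\sqrt2$ and $W^1=(W^2)^\top$, so that $f_\theta(x)=x/2$. By Gaussian concentration, $\|\theta_0\|\le\sqrt{2d}+\sqrt2$ with the stated probability. Since $\|\theta\|=\sqrt{2d}$, we then have $\theta\in\Theta_R$.

A network with $m'$ hidden filters has its outputs in a subspace $E$ of dimension at most $m'$. Corollary 4 gives
$$\tfrac14(1-m'/d)\le\mathbb E\operatorname{dist}(x/2,E)^2\le0.21^2+0.1/4 .$$
Thus $m'\ge d/2$. ∎

The same example shows that an arbitrary reference point cannot replace the Gaussian $\theta_0$, because this network is at distance zero from itself.

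### 4.3 Discussion

Step 2(c) certifies the result without any assumption on the weights. The Gaussian initialization is needed only to show that the algorithm stops. It may stop well before round $T$, and the expected size of each layer is then governed by the subspaces found so far.

Our bounds are asymptotic, and we report no experiments. We do not know the optimal exponent of $\varepsilon$, or whether the dependence on the number of positions $p$ is necessary. The algorithm changes the weights of the filters it keeps, as reconstruction-based pruning does. Trained normalization layers and non-Gaussian initializations are not covered.

## 5 Conclusion

Every network within a bounded distance of its Gaussian initialization can be pruned to a width that is independent of its original width and nearly independent of its depth, at a fixed backward error. The pruned network can be found and certified from unlabeled data. This guarantee is out of reach for layer-wise linear reconstruction, which must preserve the particular random weights drawn at initialization.

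## A Related Work

**Sampling-based pruning.** Baykal et al. (2019) and Liebenwein et al. (2020) sample weights and filters by empirical sensitivity. The latter suggest, from experiments, that re-evaluating sensitivities between pruning steps helps to capture the dependence between layers. Our algorithm also re-evaluates them, on lifts of the pruned network. Our sensitivities are leverage scores in the sense of Drineas et al. (2006). Suzuki et al. (2020) prune according to the spectrum of the activation covariance.

**Width-independent compression.** Arora et al. (2018) compress networks under noise-stability conditions. E and Wojtowytsch (2020) use the path norm and obtain sizes exponential in the depth. Shamir (2026) reduces each layer to a width of about the stable rank of the next layer divided by $\varepsilon^2$, with error relative to the product of operator norms. He notes that his proof does not readily extend to a nonzero reference matrix. Wang et al. (2026) treat analytic activations, with the input dimension in the exponent of the width.

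**Resampling random weights.** The closest construction is that of Vaintrob and Hänni (2026) for mean-field Bayesian networks. They subsample neurons and draw fresh Gaussian weights outside a subspace of active directions, which is also the idea behind (4). Their width is a polynomial in the input dimension and other parameters, raised to a power $O(L)$. Guth et al. (2024) study Gaussian resampling of trained weights empirically. Our contributions are the lift, the bound on the number of failed lifts, and the resulting guarantee for every network in $\Theta_R$ without exponential dependence on the depth.

**Techniques.** Dziugaite and Roy (2017) and Nagarajan and Kolter (2019) measure complexity by distance from initialization. Adding noise and changing measure is the usual PAC-Bayes device. Conditioning a Gaussian matrix on adaptive queries follows Bolthausen (2014) and Bayati and Montanari (2011). Conditioning until the remainder looks independent resembles the correlation rounding of Raghavendra and Tan (2012). Testing on fresh samples until no counterexample appears is due to Angluin (1988). The perturbation model (2) is that of Wei and Ma (2020).

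## B Algorithmic and Analytical Details

We use the following standard results.

- **(T1)** If $g$ is a standard Gaussian vector and $f$ is $A$-Lipschitz, then $\operatorname{Var}f(g)\le A^2$ and $\Pr(f(g)>\mathbb Ef(g)+t)\le e^{-t^2/(2A^2)}$ (Boucheron et al., 2013).
- **(T2)** For an $n\times n'$ standard Gaussian matrix with $n\ge n'$, each of the inequalities $s_{\max}\le\sqrt n+\sqrt{n'}+t$ and $s_{\min}\ge\sqrt n-\sqrt{n'}-t$ fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(T3)** Let $X_j$ be independent centered vectors in a Euclidean space, with $\|X_j\|\le A$ and $\sum\mathbb E\|X_j\|^2\le v$. Then $\|\sum X_j\|\le C(\sqrt{vt}+At)$ with probability at least $1-2e^{-t}$ (Pinelis, 1994).
- **(T4)** Let $X_j$ be independent centered symmetric operators on an $n$-dimensional space, with $\|X_j\|_{\rm op}\le A$ and $\|\sum\mathbb EX_j^2\|_{\rm op}\le v$. Then $\Pr(\|\sum X_j\|_{\rm op}\ge t)\le2n\exp(-t^2/(2v+2At/3))$ (Tropp, 2015).
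- **(T5)** For matrices of equal size, $\big\||a|-|a'|\big\|\le\sqrt2\|a-a'\|$ (Araki and Yamagami, 1981). In particular, $\Psi^\ell$ is $\sqrt2$-Lipschitz.

### B.1 A Single Layer

Fix $\tilde\theta$, the subspaces, a layer $\ell$ and a state $\omega=(u,M)$ whose component $u$ has its columns in $V^{\ell-1}$. Put $\beta=\|\omega\|$, $h=H^\ell(\omega)$ and $\zeta=\Gamma*M$. We may assume $\beta>0$, since otherwise all the quantities below vanish.

The rows of $\zeta$ are independent centered Gaussian vectors. Since $\nu^2\le2/\eta$,
$$\mathbb E\|\zeta_j\|^2=\nu^2\sum_k\|MQ_k\|^2\le\frac{2\beta^2}\eta .\tag{7}$$
Moreover, $\zeta$ is a $\beta\sqrt{2/\eta}$-Lipschitz function of the standard Gaussian array $\Gamma/\nu$.

**Lemma 7.** *With $c_0=1/2048$,*
$$\Pr\big(\|\Psi^\ell(h)-F^\ell(\omega)\|>\varepsilon\beta/8\big)\le e^{-c_0\eta\varepsilon^2}.$$
*No bound on $\tilde W^\ell$ is required.*

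*Proof.* By (T5), $\Psi^\ell(h)$ is a $2\beta/\sqrt\eta$-Lipschitz function of $\Gamma/\nu$. For $\ell<L$ it takes values in a Euclidean space of dimension at most $p\dim V^\ell+p^2\le2p^2T$. The variance bound in (T1), applied to each coordinate, gives
$$\mathbb E\|\Psi^\ell(h)-F^\ell(\omega)\|^2\le8p^2T\beta^2/\eta\le(\varepsilon\beta/16)^2,$$
where we used $\eta>m$.

For $\ell=L$ the difference equals $\zeta$. The same final bound then follows from (7) and $\eta^L\le\varepsilon^2\eta/512$. In both cases, apply the tail bound in (T1) to the norm of the difference, with $t=\varepsilon\beta/16$. ∎

**Lemma 8.** *If $\ell<L$ and $\|\tilde W^\ell\|_{\rm op}\le2$, then, for independent $\Gamma$ and $D^\ell$,*
$$\Pr\big(\|\hat\Psi^\ell(h)-\Psi^\ell(h)\|>\varepsilon\beta/8\big)\le e^{-\lambda}.$$

*Proof.* Drop the superscript $\ell$ and put $\gamma=\varepsilon/112$. We use six events, each of which fails with probability at most $e^{-\lambda}/6$ when $C_2$ and $C_3$ are large. Note that $e^\lambda\ge pT\ge\varepsilon^{-4}$.

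In every sum involving $D_{jj}-1$, the terms with $q_j=1$ vanish. The other terms have $q_j=\mu s_j$, $|D_{jj}-1|\le1/q_j$ and $\mathbb E(D_{jj}-1)^2\le1/q_j$.

*Step 1: truncation.* Put $v=2\beta^2/\eta$. Obtain $\zeta^\circ$ from $\zeta$ by zeroing each row with $\|\zeta_j\|^2>Kv$, and let $h^\circ=\phi(\tilde W*u+\zeta^\circ)$.

By (7), $\|\zeta_j\|^2/v$ is a combination of squared standard Gaussians whose nonnegative coefficients sum to at most one. Convexity gives $\mathbb E\exp(\|\zeta_j\|^2/(4v))\le\sqrt2$. Hence
$$\mathbb E\|D^{1/2}(\zeta-\zeta^\circ)\|^2=\mathbb E\|\zeta-\zeta^\circ\|^2\le10\beta^2e^{-K/8}.$$
Markov's inequality, applied twice, and (T1) give the three events
$$\|h-h^\circ\|\le\gamma\beta,\qquad\|D^{1/2}(h-h^\circ)\|\le\gamma\beta,\qquad\|\zeta\|\le3\beta .\tag{8}$$

If a matrix $y$ has its columns in $U^\ell$, then $\|y_j\|\le\sqrt{s_j}\|y\|$. This applies to both $\tilde W*u$ and $Ph^\circ$. Write $r=(I-P)h^\circ$. On the last event in (8),
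$$\|h^\circ\|\le5\beta,\qquad\|h_j^\circ\|\le4\beta\sqrt{s_j},\qquad\|r_j\|\le9\beta\sqrt{s_j}.\tag{9}$$
In the next two steps we condition on a value of $\Gamma$ for which (9) holds.

*Step 2: the component in $V$.* Apply (T4) on $V$ to $\sum_j(D_{jj}-1)Pe_je_j^\top P$. Since $\|Pe_j\|^2\le s_j$, both parameters of (T4) are at most $1/\mu$. This gives the event $\|PDP\|_{\rm op}\le2$, or equivalently $\|D^{1/2}P\|_{\rm op}\le\sqrt2$.

Next, $P(D-I)h^\circ=\sum_j(D_{jj}-1)Pe_jh^\circ_j$. By (9), its terms have norm at most $4\beta/\mu$ and total second moment at most $25\beta^2/\mu$. So (T3) gives the event
$$\|P(D-I)h^\circ\|\le\gamma\beta .\tag{10}$$

*Step 3: the Gram matrix.* Put $\alpha=\gamma^2\beta^2/p$, $B=r^\top r+\alpha I$ and $\Delta=r^\top(D-I)r$. Then
$$B^{-1/2}\Delta=\sum_j(D_{jj}-1)B^{-1/2}r_j^\top r_j .$$
Each term has norm at most $\|r_j\|^2/(q_j\sqrt\alpha)\le81\beta\sqrt p/(\mu\gamma)$. The total second moment is at most
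$$\frac{81\beta^2}\mu\sum_jr_jB^{-1}r_j^\top\le\frac{81p\beta^2}\mu .$$
By (T3) and the choice of $\mu$, we obtain the last event, $\|B^{-1/2}\Delta\|\le\gamma\beta$.

Let $X_0=B^{1/2}$ and $X=(B+\Delta)^{1/2}$. Then $\Delta=X_0(X-X_0)+(X-X_0)X$. Write this identity in an eigenbasis of $X_0$ on the left and an eigenbasis of $X$ on the right. Each entry of $X_0^{-1}\Delta$ is then the corresponding entry of $X-X_0$ times a factor of at least one. Thus $\|X-X_0\|\le\gamma\beta$.

Removing $\alpha I$ changes each of the two square roots by at most $\sqrt{p\alpha}=\gamma\beta$. Therefore
$$\big\||D^{1/2}r|-|r|\big\|\le3\gamma\beta .\tag{11}$$

*Step 4: conclusion.* We have $(I-PD)h^\circ=r-P(D-I)h^\circ$. By (10), (11), (T5) and $\|D^{1/2}P\|_{\rm op}\le\sqrt2$,
$$\|\hat\Psi(h^\circ)-\Psi(h^\circ)\|\le(1+3+2)\gamma\beta .$$
For every matrix $y$,
$$\|PDy\|\le\sqrt2\|D^{1/2}y\|,\qquad\|D^{1/2}(I-PD)y\|\le3\|D^{1/2}y\|.$$
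With (8) and (T5), these give $\|\hat\Psi(h)-\hat\Psi(h^\circ)\|\le6\gamma\beta$. Also $\|\Psi(h)-\Psi(h^\circ)\|\le2\gamma\beta$. The total is $14\gamma\beta=\varepsilon\beta/8$. ∎

**Proof of Theorem 1.** For $\ell=L$, both $\omega^L$ and $F^L(\omega^{L-1})$ equal $\tilde W^L*u^{L-1}$.

For $\ell<L$, condition on the matrices $D$ and $G$ of all earlier layers. This fixes $\omega^{\ell-1}=(u,M)$. By (4), the pre-activation of the pruned layer is $\tilde W^\ell*u+G^\ell*\hat r$ for a fixed matrix $\hat r$ with $|\hat r|=M$.

The matrices $G_k^\ell\hat r$ are independent, with independent $N(0,\nu^2M^2)$ rows. So $\hat a^\ell$ has the law of $H^\ell(\omega^{\ell-1})$ and is independent of $D^\ell$. Combine Lemmas 7 and 8, noting that $\eta>m$ implies $c_0\eta\varepsilon^2\ge\lambda$. ∎

### B.2 Counting Surprising Lifts

We use the following form of Gaussian conditioning. Suppose that independent matrices with i.i.d. centered Gaussian entries are multiplied by vectors, each chosen as a function of the earlier products and of independent randomness. Given all the products so far, the restrictions of the matrices to the orthogonal complements of their queried vectors are still independent Gaussian matrices with the original variance. This follows by induction on the queries: by rotation invariance, each query reveals at most one new column in a suitable orthonormal basis.

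**Proof of Theorem 2.** Draw in advance all the randomness of Algorithm 1 other than the weight noise, and call it the *seed*. It consists of the $TN$ inputs, the matrices $G$, and uniform variables that decide which filters are kept.

For each sequence $(n_1,\dots,n_T)\in[N]^T$, define a *forced run*. In round $i$ it performs step 2(a), lifts only the $n_i$-th input of that round, and records that lift without testing it. A forced run is a function of $\tilde\theta$ and the seed alone.

Let $\mathcal B$ be the event that, in some forced run, all $T$ lifts are surprising. If the algorithm records $T$ surprising lifts, they are the lifts of one of the forced runs, so $\mathcal B$ occurs. It suffices to bound $\pi(\theta)$, the probability of $\mathcal B$ when the noise is added to $\theta$.

*Step 1: untrained weights.* Suppose that the noise is added to the random $\theta_0$. Then $\tilde\theta$ has independent $N(0,\nu^2)$ entries. Fix the seed and a forced run.

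Whenever the run computes $\tilde W^\ell*b^{\ell-1}$, reveal $\tilde W_k^\ell v$ for every $k$ and every column $v$ of $b^{\ell-1}$. At the start of a round, the revealed part of $\tilde W_k^\ell$ is exactly its restriction to $V^{\ell-1}$. The sensitivities and (4) use only these restrictions. Hence the earlier rounds determine the pruned network, all the states $\omega^\ell$, and the maps $\Psi^\ell$ and $F^\ell$.

Within the round, $b^{\ell-1}$ is determined before layer $\ell$ is queried. By (5), its component in $V^{\ell-1}$ is $u^{\ell-1}$, and its orthogonal component has Gram matrix $(M^{\ell-1})^2$. By Gaussian conditioning, $\tilde W^\ell*b^{\ell-1}$ has the conditional law of $Z^\ell(\omega^{\ell-1})$. This law was already fixed at the start of the round. Thus, given the earlier rounds, the $L$ pre-activations of the lift are independent with these laws.

By Lemma 7, each lift is surprising with conditional probability at most $Le^{-c_0\eta\varepsilon^2}$. Multiplying over rounds and summing over forced runs gives
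$$\mathbb E\,\pi(\theta_0)\le\big(NLe^{-c_0\eta\varepsilon^2}\big)^T\le e^{-c_0\eta\varepsilon^2T/2}.$$
By Markov's inequality, with probability at least $1-e^{-\eta}$,
$$\pi(\theta_0)\le\exp(\eta-c_0\eta\varepsilon^2T/2).\tag{12}$$

*Step 2: trained weights.* Fix $\theta_0$ satisfying (12), and take any $\theta$ within distance $R$ of it. The density of $N(\theta,\tau^2I/\eta)$ with respect to $N(\theta_0,\tau^2I/\eta)$ has second moment $\exp(\eta\|\theta-\theta_0\|^2/\tau^2)$. By Cauchy–Schwarz,
$$\pi(\theta)^2\le\pi(\theta_0)\,e^{\eta R^2/\tau^2}\le\exp\Big(\eta\Big[1-\frac{c_0\varepsilon^2T}2+\frac{36\kappa R^2}{\varepsilon^2}\Big]\Big).$$
This is at most $e^{-2\eta}$ if $C_1\ge78/c_0$. ∎

## C Main Compression Theorem

**Proof of Theorem 3.** Fix an initialization for which Theorem 2 holds, and let $\theta\in\Theta_R$. We exclude five events.

1. *The noise in some layer has operator norm above $3\tau\sqrt\kappa=\varepsilon/2$.* By (T2), this has probability at most $Le^{-\eta/2}\le\delta/12$. Otherwise, every $\|\tilde W^\ell\|_{\rm op}\le2$.

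2. *Event 1 does not occur, but the inequality of Theorem 1 fails for some round, sampled input and layer.* Each round uses fresh randomness, so this has probability at most $2TNLe^{-\lambda}\le\delta/6$.

3. *Some hidden layer keeps more than $m$ filters in some round.* The conditional expected number kept is at most $m_1=\mu(2\kappa pT+K)$, and $3\lambda\le m_1\le m/2$. By the Chernoff bound, this event has probability at most $TLe^{-\lambda}\le\delta/12$.

4. *The algorithm records $T$ surprising lifts.* This has probability at most $e^{-\eta}\le\delta/12$.

5. *The algorithm returns a network whose lift violates (2) on more than a $\delta$ fraction of $\mathcal D$.* The inputs of each round are independent of its network and subspaces. So this has probability at most $T(1-\delta)^N\le\delta/2$.

These probabilities sum to less than $\delta$. Suppose that none of the events occurs.

Consider a recorded lift, and let $\ell$ be a layer at which it violates (2). The noise changes the output of that layer by at most $\frac\varepsilon2\|b^{\ell-1}\|$. By (5),
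$$\|\omega^\ell-\Psi^\ell(\tilde a^\ell)\|=\|b^\ell-\tilde a^\ell\|>\tfrac\varepsilon2\|\omega^{\ell-1}\|.$$
The inequality of Theorem 1 and the triangle inequality now give (6). Every recorded lift is therefore surprising.

Since event 4 does not occur, the algorithm returns a network. Since events 3 and 5 do not occur, this network has at most $m$ filters per hidden layer and satisfies (3). Finally, $\lambda=O(\log(\kappa pLR/(\varepsilon\delta)))$, which gives the stated bound on $m$. ∎

## D Extension to Residual Networks

Now let each hidden activation depend on all earlier pre-activations in the same channel, $a_j^\ell=\phi_\ell(z_j^1,\dots,z_j^\ell)$. Assume that $\phi_\ell$ is positively homogeneous and that
$$\|\phi_\ell(y)-\phi_\ell(y')\|\le\sum_{t\le\ell}c_{\ell t}\|y^t-y'^t\|.$$
ReLU networks with identity skip connections between hidden layers have this form. In standard residual blocks, $c_{\ell t}\in\{0,1\}$. For hidden layers, we replace (2) by
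$$\big\|b^\ell-\phi_\ell(W^1*b^0,\dots,W^\ell*b^{\ell-1})\big\|\le\varepsilon\sum_{t\le\ell}c_{\ell t}\|b^{t-1}\|.$$

Skip connections force the layers to share their channels. We therefore compute one set of sensitivities from $U=\sum_{\ell=1}^{L-1}U^\ell$ and use one matrix $D$ for all hidden layers. In $K$ and $\mu$, we replace $\lambda$ by $\lambda'=CLp^2T\lambda$. The target width is $m=C_3\mu(\kappa pLT+K)$. In the lift, $\tilde a^\ell=\phi_\ell(\tilde W^1*b^0,\dots,\tilde W^\ell*b^{\ell-1})$.

**Theorem 9.** *With these changes, Theorem 3 holds with $m=O(\kappa^3p^5L^2R^4\varepsilon^{-10}\lambda^2)$. The channels carried by the skip connections are pruned as well.*

*Proof.* The output layer is handled as before. Fix a hidden layer $\ell$. For a tuple of states $\Omega=(\omega^0,\dots,\omega^{\ell-1})$, define
$$\beta(\Omega)=\sum_tc_{\ell t}\|\omega^{t-1}\|,\qquad H(\Omega)=\phi_\ell\big(Z^1(\omega^0),\dots,Z^\ell(\omega^{\ell-1})\big),\qquad F(\Omega)=\mathbb E\,\Psi^\ell(H(\Omega)),$$
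using independent arrays $\Gamma^1,\dots,\Gamma^\ell$. We omit coordinates with $c_{\ell t}=0$, so that $\beta$ is a norm. It replaces $\|\omega^{\ell-1}\|$ in Theorem 1 and in (6).

*A fixed tuple.* The map from the standardized Gaussian arrays to $H(\Omega)$ is $\beta(\Omega)\sqrt{2/\eta}$-Lipschitz, so the proof of Lemma 7 applies. In Lemma 8, truncate the Gaussian part of each $Z^t$ at its own scale, and add the resulting bounds with weights $c_{\ell t}$. After a union bound over $t$, this gives the first two bounds in (8) and all of (9). The rest of that proof is unchanged. With larger constants, the two lemmas give
$$\Pr\big(\|\hat\Psi^\ell(H(\Omega))-F(\Omega)\|>\varepsilon\beta(\Omega)/8\big)\le2e^{-\lambda'}.\tag{13}$$

*All tuples.* The states of the pruned pass now depend on the shared $D$, so we need (13) uniformly in $\Omega$. Let $\Pi$ project onto $U$. We have $\mathbb E\|D^{1/2}\Gamma^t\|^2\le2\kappa p$. By (T4) and Markov's inequality, except with probability $e^{-\lambda}$,
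$$\|\Pi D\Pi\|_{\rm op}\le2,\qquad\|D^{1/2}\Gamma^t\|\le e^{2\lambda}\quad\text{for all }t.$$
On this event,
$$\|D^{1/2}(Z^t(u,M)-Z^t(u',M'))\|\le2\sqrt2\|u-u'\|+e^{2\lambda}\|M-M'\|.$$
By Step 4 of Lemma 8, $\hat\Psi^\ell\circ H$ is then $Ce^{2\lambda}$-Lipschitz in the norm $\beta$. The map $F$ is $C$-Lipschitz by (7) and (T5).

The tuples lie in a space of dimension at most $2Lp^2T$. Those with $\beta(\Omega)=1$ therefore have a $c\varepsilon e^{-2\lambda}$-net of size at most $e^{\lambda'/2}$. Apply (13) on this net, and extend by the Lipschitz bounds and positive homogeneity. With probability at least $1-2e^{-\lambda}$,
$$\|\hat\Psi^\ell(H(\Omega))-F(\Omega)\|\le\tfrac\varepsilon4\beta(\Omega)\qquad\text{for all }\Omega.\tag{14}$$

*The pruned pass.* Write the remainder entering layer $t$ as $\hat r=\hat YM^{t-1}$, where $\hat Y$ has orthonormal columns. For $t=1$, first pad the input with zero channels and $G^1$ with unused Gaussian columns. The matrix $\hat Y$ is determined by $D$ and $G^1,\dots,G^{t-1}$.

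Hence the arrays $\Gamma_k^t=G_k^t\hat Y$ have independent $N(0,\nu^2)$ entries and are independent of $D$. With these arrays, $\hat a^\ell$ equals $H(\Omega)$ at the tuple of states actually produced. So (14) gives the analogue of Theorem 1.

*Conclusion.* The proof of Theorem 2 showed that the pre-activations of a lift are conditionally independent with laws $Z^t(\omega^{t-1})$. That argument is unaffected by skip connections, and the tuple version of Lemma 7 completes it. Appendix C then applies, with $\dim U\le2\kappa pLT$ in the count of filters. Substituting the parameters gives $m=O(\kappa p^5L^2T^2\lambda^2/\varepsilon^2)$, which is the stated bound. ∎
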